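# A SHORT PROOF OF THE SPARSITY AND BIAS BOUNDS FOR THE GROUP LASSO IN HIGH-DIMENSIONAL VARYING-COEFFICIENT MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The main theorem of Wei, Huang and Li (2011) states that, under a sparse Riesz condition, the group Lasso in a varying coefficient model selects at most a constant multiple of the number of important variables, and misses only small coefficient functions. We give a short, self-contained proof. We minimize the criterion under a cap on the number of unimportant variables, and two inequalities show that the cap has no effect. The published statement needs two corrections: its lower bound on the penalty is too small, and it omits a condition on the basis that its proof uses. Counterexamples show that both corrections are necessary. With them, we obtain the published bounds with smaller constants, together with uniqueness of the estimator. The same lemma gives the estimation error bound and, under corrected conditions, selection consistency of the adaptive group Lasso.

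*Key words and phrases:* Basis expansion, group Lasso, high-dimensional data, primal-dual witness, sparse Riesz condition, sparsity.

## 1. Introduction

Suppose that repeated measurements on $n$ subjects follow the model

$$y_i(t_{ij})=\sum_{k=1}^{p}x_{ik}(t_{ij})\beta_k(t_{ij})+\epsilon_i(t_{ij}),\qquad i=1,\dots,n,\ j=1,\dots,n_i, \tag{1.1}$$

where $p$ may exceed $n$ but only $q$ of the functions $\beta_k$ are important. Wei, Huang and Li (2011), hereafter WHL, expand each $\beta_k$ in a basis and apply the group Lasso of Yuan and Lin (2006). Their main result, Theorem 1, bounds the dimension of the selected model and the size of the coefficient functions it misses. The difficulty is a circularity. The sparse Riesz condition controls the design only on small sets of variables, and one wants to use it to prove that the selected set is small.

Two ways around this are well known. Zhang and Huang (2008) follow the Lasso solution as the penalty decreases, with estimates for projections and inverses of partitioned Gram matrices. Huang and Zhang (2012) give sharper dimension bounds. Wei and Huang (2010) extend the 2008 argument to groups, and WHL refer to the technical report version of that paper for most of their proof.

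The second way first extends the design condition to vectors that are not sparse, through a restricted eigenvalue or null space inequality, and then counts the selected variables. See Bickel, Ritov and Tsybakov (2009), Belloni and Chernozhukov (2013), and Foucart, Tadmor and Zhong (2023) for the Lasso, and Lounici et al. (2011) and Kato (2012) for groups. The shortest complete argument we know is that of Foucart (2022), for ungrouped variables. It proves a null space property by sorting the error vector into blocks, and treats noise through the monotonicity and continuity of the residual norm in the penalty. With noise, it needs the design condition at a larger rank than WHL assume, and a penalty governed by the Euclidean norm of the whole noise vector.

In this paper we avoid the circularity at the outset. We minimize the criterion over vectors with at most $f$ nonzero unimportant groups, so the sparse Riesz condition applies to the minimizer by construction. One inequality bounds its error. A second shows that at most $f$ unimportant groups have a large gradient, and so the capped minimizer is the group Lasso estimator. The proof uses no solution path, cone or null space inequality, matrix inverse, or union bound over subsets.

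Several ingredients are borrowed. For $f=0$ the construction is the primal-dual witness of Wainwright (2009). Counting large gradients is standard, and we do it as Foucart (2022) does. Certifying a capped solution as a global one is familiar in active-set and low-rank optimization (Journée et al. (2010)). Xiao and Zhang (2013) control the number of false variables along the iterates of an algorithm, McRae (2024) passes from a rank bound to properties of a rank-capped problem, and Zhang (2026) proves error bounds for the sparsity-capped Lasso. Our contribution is to use the capped minimizer as the witness for the dimension bound, which we have not seen done elsewhere.

Theorem 1 of WHL is false as printed, so what we prove is a corrected statement. Corollary 1 has their conclusions, their constants, and no larger rank in the sparse Riesz condition. It changes their lower bound on the penalty and makes their use of the basis explicit.

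Section 2 sets out the estimators. Sections 3 and 4 state the results for the group Lasso and the adaptive group Lasso. Section 5 contains the counterexamples, and Section 6 some remarks. All proofs are in the Appendix.

## 2. Basis Expansion and Penalized Estimation

We treat the covariates and observation times as fixed, and scale time to $T=[0,1]$. Write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_2$ for the $L_2(T)$ norm, and $\|\beta\|_2^2=\sum_k\|\beta_k\|_2^2$. The important variables are $S=\{1,\dots,q\}$, with $q\ge1$, and the others form $A_0$.

Let $G_k$ be the span of linearly independent functions $B_{k1},\dots,B_{kd_k}$, and put

$$d_a=\max_k d_k,\quad d_b=\min_k d_k,\quad d=\frac{d_a}{d_b},\quad m_n=\sum_k d_k,\quad N=\sum_i n_i .$$

Let $\rho$ be the largest of the uniform distances from $\beta_k$ to $G_k$. For $k\in S$, let $g_k=\sum_l\gamma^0_{kl}B_{kl}$ be a best uniform approximation to $\beta_k$. For $k\in A_0$, let $g_k=0$ and $\gamma_k^0=0$.

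Let $U_k$ be the $N\times d_k$ matrix with entries $x_{ik}(t_{ij})B_{kl}(t_{ij})$, and write $U=(U_1,\dots,U_p)$ and $U_A=(U_k,\,k\in A)$. Stacking the observations turns (1.1) into

$$Y=U\gamma^0+\delta+\epsilon,\qquad \delta_{ij}=\sum_{k=1}^p x_{ik}(t_{ij})(\beta_k-g_k)(t_{ij}). \tag{2.1}$$

For $v\in\mathbb R^{d_k}$, put $\|v\|_k=\|\sum_l v_lB_{kl}\|_2=(v'R_kv)^{1/2}$, where $R_k$ is the Gram matrix of the $k$th basis. Choose $0<a\le b$ with

$$a\|v\|\le\|v\|_k\le b\|v\|\qquad\text{for all }k\text{ and }v. \tag{2.2}$$

Orthonormal bases have $a=b=1$, and B-splines that sum to one allow $b\le1$. The penalized criterion is

$$L(\gamma)=\frac12\|Y-U\gamma\|^2+\sum_{k=1}^p\lambda_k\|\gamma_k\|_k. \tag{2.3}$$

The group Lasso takes $\lambda_k=\lambda$ for all $k$, and a minimizer $\hat\gamma$ gives the estimates $\hat\beta_k=\sum_l\hat\gamma_{kl}B_{kl}$.

The estimates depend on the bases only through the spaces $G_k$. WHL use this to change basis: they take Cholesky factors $R_k=d_kQ_k'Q_k$ and work with the design $U^*$ whose blocks are $U_kQ_k^{-1}$. In that basis, (2.2) holds with constants $\sqrt{d_b}$ and $\sqrt{d_a}$. Let $Q_b$ be the least eigenvalue of any $Q_k$.

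## 3. Theoretical Results

The conditions are those of WHL.

(C1) For some integer $q^*\le p$ and some $0<c_*\le c^*$, we have $Nc_*\|v\|^2\le\|U_Av\|^2\le Nc^*\|v\|^2$ for all $v$ whenever $|A|\le q^*$. We write $\bar c=c^*/c_*$.

(C2) $\sum_{k\in A_0}\|\beta_k\|_2\le\eta_1$.

(C3) The error processes are independent copies of a centered process $\epsilon(t)$ with variance at most $\sigma^2$ and $P(|\epsilon(t)|>x)\le Ke^{-Cx^2}$ for all $t\in T$ and $x>0$.

(C4) $|x_{ik}(t)|\le M$ for all $i$, $k$ and $t$.

In (C1) we normalize by the number of rows of $U_A$, which WHL denote there by $n$. Condition (C3) enters only through a constant $\sigma_*>0$ such that

$$E\exp(v'\epsilon)\le\exp(\sigma_*^2\|v\|^2/2)\qquad\text{for all }v\in\mathbb R^N. \tag{3.1}$$

By Lemma A.2, one can take $\sigma_*^2=\tau^2\max_i n_i$, with $\tau$ depending only on $K$ and $C$. If all $N$ errors are independent $N(0,\sigma^2)$ variables, one can take $\sigma_*=\sigma$.

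### 3.1. Sparsity, bias and estimation error of group Lasso

Let $\kappa=\max\{d,\,b^2/a^2\}$ and $M_1=2+4\kappa\bar c$. Our constraint is

$$M_1q\le q^*,\qquad \lambda\ge\lambda_*=\frac{2\sqrt{Nc^*}}{b}\left\{\sigma_*\sqrt{M_1(2d_a+6\log m_n)}+\frac{\|\delta\|}{\sqrt q}\right\}. \tag{3.2}$$

The quantities to be bounded are

$$\hat q=\#\{k:\hat\beta_k\neq0\},\qquad \xi_2^2=\sum_{k\in S}\|\beta_k\|_2^2\,I\{\hat\beta_k=0\}.$$

**Theorem 1.** *Assume* (C1) *and* (C3). *On an event of probability at least* $1-m_n^{-1/2}$, *for every* $\lambda$ *satisfying* (3.2), *the group Lasso estimator is unique and*

(**i**) $\hat q\le(1+4\kappa\bar c)\,q\le M_1q$,

(**ii**) $\displaystyle \xi_2\le\rho\sqrt q+\frac{3\lambda b^2\sqrt q}{2Nc_*}$.

**Theorem 2.** *If* (C2) *also holds then, on the same event and for the same* $\lambda$,

$$\|\hat\beta-\beta\|_2\le\frac{3\lambda b^2\sqrt q}{2Nc_*}+\rho\sqrt q+\eta_1 .$$

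Since $m_n\ge p$, the probability tends to one as $p\to\infty$. We next put the bounds in their published form. The proof in WHL applies (C1) to $U^*$ with unchanged constants, which is the second alternative below.

**Corollary 1.** *Assume* (C1)–(C3), $\eta_1\le\rho$ *and* $b\le1$. *Suppose that either* $b^2/a^2\le d$, *or* $U^*$ *also satisfies* (C1). *Put*

$$M_1=2+4d\bar c,\qquad M_2=\frac23+\frac49d\bar c(7+4\bar c),\qquad B_1^2=\frac{\lambda^2d_b^2q}{c^*N},$$

*and let* (3.2) *hold with this* $M_1$. *Then, with probability at least* $1-m_n^{-1/2}$,

$$\hat q\le M_1q,\qquad \xi_2^2\le2q\rho^2+\frac{2M_2B_1^2}{c_*N},\qquad \|\hat\beta-\beta\|_2\le\frac{\lambda\sqrt{d_bM_1q}}{Q_bNc_*}+\rho\sqrt q+\rho .$$

These are the two assertions of Theorem 1 of WHL and the final assertion of their Theorem 2, with some nonnegative terms removed from the right-hand sides. The requirement $b\le1$ is a normalization. Multiplying all basis functions by one constant changes none of $\hat\beta$, $\bar c$ and $b/a$.

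In place of (3.2), WHL require $M_1q+1\le q^*$ and, for some $c_0\ge0$,

$$\lambda\ge2\sigma\rho\sqrt{8(1+c_0)d_ad^2q^*\bar cNc^*\log m_n}. \tag{3.3}$$

This multiplies the noise level by the approximation error, whereas the two effects add. For $m_n\ge3$, the noise term of $\lambda_*$ is at most the right side of (3.3) with $\sigma_*/b$ in place of $\sigma\rho$. In particular, in the exactly sparse Gaussian model of Wei and Huang (2010), where $\delta=0$ and $R_k=d_kI$, our constraint admits every penalty that theirs does.

Condition (C4) serves only to bound $\delta$. By the triangle inequality,

$$\|\delta\|\le Mq\rho\sqrt N+M\sum_{k\in A_0}\Big\{\sum_{i,j}\beta_k^2(t_{ij})\Big\}^{1/2}.$$

The last sum vanishes if $\eta_1=0$. If the times are drawn, independently of the errors, with marginal densities at most $C_0$, its mean is at most $\eta_1\sqrt{C_0N}$ by Jensen's inequality. In either case $\|\delta\|=O_p(q\rho\sqrt N)$ when $\eta_1\le\rho$.

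## 4. Selection Consistency of Adaptive Group Lasso

Given an initial estimator $\bar\beta$, the adaptive estimator $\hat\beta^*$ of WHL, modeled on Zou (2006), uses $\lambda_k=\tilde\lambda/(\sqrt{d_k}\|\bar\beta_k\|_2)$ in (2.3). Groups with $\bar\beta_k=0$ are deleted. Let $\theta_b=\min_{k\in S}\|\beta_k\|_2$ and $V(j)=\sigma_*\sqrt{d_a+\log j}+\|\delta\|$. We use three further conditions.

(C5) For some $r_n\to\infty$ and some constant $\xi_b>0$, $\max_{k\in A_0}\|\bar\beta_k\|_2=O_p(1/r_n)$ and $P(\min_{k\in S}\|\bar\beta_k\|_2>\xi_b\theta_b)\to1$.

(C6′) As $n\to\infty$,
$$\frac{\rho+V(q)/\sqrt N}{\theta_b}+\frac{\tilde\lambda\sqrt q}{N\sqrt{d_b}\,\theta_b^2}+\frac{\sqrt{Nd_a}\,V(p-q)}{\tilde\lambda r_n}+\frac{\sqrt{dq}}{r_n\theta_b}\to0 .$$

(C7′) The eigenvalues of $U_S'U_S$ are at least $Nc_*$, and $\|U_k\|^2\le Nc^*$ for $k\in A_0$. The numbers $c_*$, $c^*$, $a^2$ and $b^2$ are of the same order.

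**Theorem 3.** *Assume* (C3), (C5), (C6′), (C7′), *and* $\beta_k=0$ *for* $k\in A_0$. *Then* $P(\{k:\hat\beta_k^*\ne0\}=S)\to1$.

The primed conditions modify (C6) and (C7) of WHL. Those place no restriction on the approximation error, and Example 2 shows that they do not suffice. Their (C6) implies (C6′) when $\rho=0$, $d_a$ and $\sigma_*$ are bounded, and $2\le q\le p-2$.

## 5. Counterexamples

Let $n=p\to\infty$ through powers of two, and let $H_1,\dots,H_n$ be orthogonal vectors in $\{-1,1\}^n$ with $H_1=(1,\dots,1)'$. In each example $q=1$, $q^*=19$, $d_k=1$, $\beta_k=0$ for $k>1$, and the covariates are constant in time. Conditions (C1)–(C4) hold with $\eta_1=0$, and so does the rank requirement of WHL.

**Example 1** (The noise term). Take $B_{k1}=1$, $x_{ik}=(H_k)_i$, $n_i=\ell$, and $\epsilon_i(t)=Z_i$ with independent standard normal $Z_i$. Then $U'U=NI$, $M_1=6$ and $\sigma_*^2=\ell$. Variable $k$ is selected exactly when $|U_k'Y|>\lambda$.

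Let $\beta_1=1$. Then $\rho=0$, so (3.3) admits every $\lambda>0$. The variables $U_k'Y$, $k>1$, are independent and normal with mean zero and variance $\ell N$. For $\lambda=\sqrt{\ell N\log p}$, each is selected with probability $p^{-1/2+o(1)}$, so $\hat q\to\infty$ in probability. The printed theorem fails, and the first term of $\lambda_*$ is needed here up to a constant factor.

**Example 2** (The approximation term). Keep the same covariates and errors, with $\ell=1$. Let $\beta_1(t)=2t-1$, so that $\rho=1$ and $g_1=0$. Choose the times so that $2t_{i1}-1=\frac17\sum_{k=2}^8(H_k)_i$.

Then $U_k'Y=N/7+O_p(\sqrt N)$ for $2\le k\le8$. With probability tending to one, $\hat q\ge7>M_1q$ for all $\lambda\le N/8$, although the right side of (3.3) is $O(\sqrt{N\log N})$. Since $\|\delta\|=\sqrt{N/7}$, the second term of $\lambda_*$ is needed here up to a constant factor.

In the same example, the choices $\bar\beta=\beta$, $r_n=n$ and $\tilde\lambda=n^{3/4}$ meet the conditions of Theorem 3 of WHL. But $U_1'Y=O_p(\sqrt n)$, so the important variable is dropped with probability tending to one.

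**Example 3** (The basis). Take $n_i=1$, $\epsilon=0$, $B_{11}=1$, and $B_{k1}=1/20$ for $k>1$. Choose the covariates so that $U_1=H_1+\frac1{10}\sum_{k=2}^{26}H_k$ and $U_k=H_k$ for $k>1$. The eigenvalues of $U'U/N$ are $1$ and $(9\pm\sqrt{17})/8$. Thus (C1) holds with $c_*=1/2$ and $c^*=2$, and $2+4d\bar c=18$.

Given any $\lambda>0$, let $\beta_1=\lambda/N$. Set $\hat\gamma_1=\lambda/(8N)$, $\hat\gamma_k=3\lambda/(80N)$ for $2\le k\le26$, and $\hat\gamma_k=0$ otherwise. In these three cases $U_k'(Y-U\hat\gamma)$ equals $\lambda$, $\lambda/20$ and $0$, so $\hat\gamma$ is the unique minimizer and $\hat q=26>18$. Hence, whatever the penalty, the published constant $M_1$ requires some condition on the basis.

## 6. Concluding Remarks

The dimension, bias and error bounds all follow from one deterministic lemma and a tail bound for single groups. The cap $f$ is a device of the proof, and the capped problem never has to be solved. Taking $f=\lfloor4\kappa\bar cq\rfloor$ gives Theorems 1 and 2. Taking $f=0$ gives Theorem 3, where the argument reduces to the usual witness construction and we claim no new method.

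We have not treated Theorem 4 of WHL, on the rate of the adaptive estimator, or the split of the error into two parts in their Theorem 2.

## Appendix: Proofs

We use the first-order condition for a convex function in the following form. Let $z=U'(Y-U\gamma)$. If $L(\gamma)$ cannot be lowered by changing the $k$th block alone, then $z_k$ is a subgradient of $\lambda_k\|\cdot\|_k$ at $\gamma_k$, that is,

$$z_k'v\le\lambda_k\|v\|_k\ \text{ for all }v,\quad\text{with equality at }v=\gamma_k. \tag{A.1}$$

Given an integer $f\ge0$, call a vector *admissible* if at most $f$ of its blocks in $A_0$ are nonzero.

**Lemma A.1.** *Let* $Y=U\gamma^0+e$, *where* $\gamma^0$ *is any vector that vanishes off* $S$. *Let* $0<\lambda_k<\infty$, *with* $b\lambda_k\le\alpha_1$ *on* $S$ *and* $a\lambda_k\ge\alpha_0$ *on* $A_0$. *Suppose that*

(a) $\|Uh\|^2\ge Nc_*\|h\|^2$ *for admissible* $h$, *and* $\|U_D\|^2\le Nc^*$ *for* $D\subset A_0$ *with* $|D|=f+1$;

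(b) $\|U_A'e\|\le w$ *whenever* $|A\setminus S|\le f+1$;

(c) $w+\sqrt{\bar c}\,(w+\alpha_1\sqrt q)<\alpha_0\sqrt{f+1}$.

*Then* $L$ *has a unique minimizer* $\hat\gamma$. *It is admissible, and* $h=\hat\gamma-\gamma^0$ *satisfies*

$$\sqrt{Nc_*}\,\|h\|\le\|Uh\|\le\frac{w+\alpha_1\sqrt q}{\sqrt{Nc_*}}. \tag{A.2}$$

**Proof of Lemma A.1.** Let $\hat\gamma$ minimize $L$ among admissible vectors. It exists because these form a closed set and $L$ is continuous and coercive. Put $h=\hat\gamma-\gamma^0$, which is admissible, and $z=U'(Y-U\hat\gamma)=U'e-U'Uh$.

*The error is small.* Changing a block in $S$, or a nonzero block, preserves admissibility, so (A.1) holds at those blocks. Taking $v=z_k$ on $S$ and $v=\hat\gamma_k$ on $A_0$ gives

$$\|z_k\|\le\alpha_1\quad(k\in S),\qquad z_k'h_k=\lambda_k\|\hat\gamma_k\|_k\ge\alpha_0\|h_k\|\quad(k\in A_0), \tag{A.3}$$

where the second relation is trivial if $\hat\gamma_k=0$. By (a), (b) and the Cauchy–Schwarz inequality,

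$$Nc_*\|h\|^2\le\|Uh\|^2=h'U'e-h'z\le(w+\alpha_1\sqrt q)\|h\|, \tag{A.4}$$

and (A.2) follows.

*Few gradients are large.* Let $J=\{k\in A_0:\|z_k\|\ge\alpha_0\}$. If $J$ had a subset $D$ of size $f+1$, then

$$\alpha_0\sqrt{f+1}\le\|z_D\|\le\|U_D'e\|+\|U_D\|\,\|Uh\|\le w+\sqrt{\bar c}\,(w+\alpha_1\sqrt q),$$

contrary to (c). Thus $|J|\le f$.

*The cap has no effect.* By (A.3), $\hat\gamma$ vanishes off $S\cup J$. Every vector that vanishes off $S\cup J$ is admissible, so (A.1) holds for $k\in S\cup J$. For the other $k$, we have $\hat\gamma_k=0$ and $z_k'v<\alpha_0\|v\|\le\lambda_k\|v\|_k$ for $v\ne0$. Hence, for every $\gamma$,

$$L(\gamma)-L(\hat\gamma)=\frac12\|U(\gamma-\hat\gamma)\|^2+\sum_{k=1}^p\big(\lambda_k\|\gamma_k\|_k-z_k'\gamma_k\big)\ge0 .$$

Equality forces $\gamma$ to vanish off $S\cup J$, and then $\gamma=\hat\gamma$ by (a). ∎

The next lemma is standard. The Gaussian averaging in its proof is as in Hsu, Kakade and Zhang (2012).

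**Lemma A.2.** *Under* (C3), (3.1) *holds with* $\sigma_*^2=\tau^2\max_in_i$, *where* $\tau=\tau(K,C)$. *Under* (3.1), *for any fixed* $N\times r$ *matrix* $W$ *and any* $x>0$,

$$P\big\{\|W'\epsilon\|^2>\sigma_*^2\|W\|^2(2r+4x)\big\}\le e^{-x}.$$

**Proof of Lemma A.2.** A centered variable with the tail bound in (C3) satisfies $Ee^{s\epsilon(t)}\le e^{\tau^2s^2/2}$ for all real $s$, with $\tau=\tau(K,C)$ (Vershynin (2018, Section 2.5)). Put $s_i=\sum_j|v_{ij}|$. Then $\sum_jv_{ij}\epsilon_i(t_{ij})$ is a convex combination of the variables $\pm s_i\epsilon_i(t_{ij})$, so its exponential has mean at most $e^{\tau^2s_i^2/2}$. Since $s_i^2\le n_i\sum_jv_{ij}^2$ and subjects are independent, (3.1) follows.

For $W\ne0$, let $\zeta=W'\epsilon/(\sigma_*\|W\|)$, and let $Z\sim N(0,I_r)$ be independent of $\zeta$. By Fubini's theorem and (3.1),

$$Ee^{\|\zeta\|^2/4}=Ee^{Z'\zeta/\sqrt2}\le Ee^{\|Z\|^2/4}=2^{r/2}\le e^{r/2}.$$

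Markov's inequality gives the tail bound. ∎

**Proof of Theorems 1 and 2.** Apply Lemma A.2 to each $U_k$ with $x=\frac32\log m_n$. Outside an event of probability at most $pm_n^{-3/2}\le m_n^{-1/2}$,

$$\max_k\|U_k'\epsilon\|^2\le\sigma_*^2Nc^*(2d_a+6\log m_n).$$

When this bound holds, we use Lemma A.1 with

$$e=\delta+\epsilon,\quad f=\lfloor4\kappa\bar cq\rfloor,\quad \alpha_0=\lambda a,\quad\alpha_1=\lambda b,\quad w=\tfrac12\lambda b\sqrt q .$$

Since $q+f+1\le M_1q\le q^*$, (C1) gives (a). Condition (b) holds because, for $|A|\le M_1q$,

$$\|U_A'e\|\le\sqrt{M_1q}\,\max_k\|U_k'\epsilon\|+\sqrt{Nc^*}\,\|\delta\|\le\tfrac12\lambda_*b\sqrt q\le w .$$

Condition (c) holds because its left side is

$$(1+3\sqrt{\bar c})\,w\le4\sqrt{\bar c}\,w\le\lambda a\sqrt{4\kappa\bar cq}<\lambda a\sqrt{f+1}.$$

So the estimator is unique and $\hat q\le q+f$, which is (i). With $g=(g_1,\dots,g_p)'$, (2.2) and (A.2) give

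$$\|\hat\beta-g\|_2\le b\|h\|\le\frac{3\lambda b^2\sqrt q}{2Nc_*}. \tag{A.5}$$

Finally, $\xi_2^2\le\sum_{k\in S}\|\hat\beta_k-\beta_k\|_2^2$, and $\|\beta_k-g_k\|_2\le\rho$ on $S$. The triangle inequality yields

$$\xi_2\le\|\hat\beta-g\|_2+\rho\sqrt q,\qquad \|\hat\beta-\beta\|_2\le\|\hat\beta-g\|_2+\rho\sqrt q+\eta_1, \tag{A.6}$$

the second under (C2). This proves (ii) and Theorem 2. ∎

**Proof of Corollary 1.** We claim that, with the stated probability,

$$\hat q\le M_1q,\qquad \|\hat\beta-g\|_2\le\frac{3\lambda\sqrt{d_aq}}{2Nc_*}. \tag{A.7}$$

Under the first alternative $\kappa=d$, and the claim follows from Theorem 1, (A.5) and $b\le1$.

Under the second, run the preceding proof in the basis of $U^*$. There $\kappa=d$, and $b$ is replaced by $\sqrt{d_a}\ge b$, which can only lower $\lambda_*$. We obtain $\hat q\le M_1q$ and $\|Uh\|\le\frac32\lambda\sqrt{d_aq/(Nc_*)}$, since the vector $Uh$ does not depend on the basis. In the original basis, $b\le1$ and (C1) give $\|\hat\beta-g\|_2\le\|h\|\le\|Uh\|/\sqrt{Nc_*}$. This proves (A.7).

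Now insert (A.7) in (A.6). The bound on $\xi_2^2$ follows from $(x+y)^2\le2x^2+2y^2$ and $M_2d_b^2/\bar c\ge\frac{44}9d_a\ge\frac94d_a$. The bound on $\|\hat\beta-\beta\|_2$ follows from $d_bM_1\ge4d_a$, $Q_b\le b\le1$ and $\eta_1\le\rho$. ∎

**Proof of Theorem 3.** Let $\tilde\gamma$ be the least squares fit on the groups in $S$, and let $\Pi$ be the projection onto the column space of $U_S$. We apply Lemma A.1 to the undeleted groups, with $f=0$, with $\tilde\gamma$ in place of $\gamma^0$, and with $e=(I-\Pi)(\delta+\epsilon)$. By (C5), with probability tending to one, no group in $S$ is deleted and we may take

$$\alpha_1=\frac{b\tilde\lambda}{\sqrt{d_b}\,\xi_b\theta_b},\qquad \alpha_0=\frac{a\tilde\lambda}{\sqrt{d_a}\,(r_n^{-1}+\max_{k\in A_0}\|\bar\beta_k\|_2)} .$$

Condition (a) is part of (C7′). Since $U_S'e=0$, (b) holds with $w=\max_{k\in A_0}\|U_k'e\|$. Lemma A.2 for the matrices $(I-\Pi)U_k$ and a union bound give $w=O_p(\sqrt{Nc^*}\,V(p-q))$. Therefore

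$$\frac{w+\alpha_1\sqrt q}{\alpha_0}=O_p\left(\frac{\sqrt{Nd_a}\,V(p-q)}{\tilde\lambda r_n}+\frac{\sqrt{dq}}{r_n\theta_b}\right)=o_p(1).$$

As $\bar c$ is bounded, (c) holds with probability tending to one, and then the minimizer $\hat\gamma^*$ vanishes off $S$.

In that case $h=\hat\gamma^*-\tilde\gamma$ has $h'U'e=0$, so the computation in (A.4) gives $\|h\|\le\alpha_1\sqrt q/(Nc_*)$. With $\gamma^0$ as in (2.1), we have $\tilde\gamma_S-\gamma_S^0=(U_S'U_S)^{-1}U_S'(\delta+\epsilon)$. Its $k$th block is $W_k'(\delta+\epsilon)$ for a fixed $N\times d_k$ matrix with $\|W_k\|\le(Nc_*)^{-1/2}$. Lemma A.2, a union bound over $S$, and (C6′) now give

$$\max_{k\in S}\|\hat\beta_k^*-\beta_k\|_2\le\rho+O_p\left(\frac{V(q)}{\sqrt N}+\frac{\tilde\lambda\sqrt q}{N\sqrt{d_b}\,\theta_b}\right)=o_p(\theta_b).$$

Hence every variable in $S$ is selected with probability tending to one. ∎
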